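# The Memory–Horizon Trade-off in Multi-objective ω-Regular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Translations from several ω-regular objectives to a scalar reward preserve optimal strategies once the discount factor γ is close enough to 1. We ask how close it has to be, and how much the memory of the translation can help. We consider $k$ objectives under lexicographic or positively weighted preferences, and finite reward machines that read the acceptance signals of their automata. A machine must preserve exact optimality on all finite Markov decision processes with suboptimality gap $\Delta$ and time scale $T$. For small $\Delta$ and $T\ge 8k$, we determine the least horizon $1/(1-\gamma)$ of an $m$-state machine up to a factor $O(k^2m)$. Under a lexicographic preference, it is
$$T^2\min_{n_1+\dots+n_k\le m}\ \max_{1\le j\le k}\ \Delta^{-j(1+1/n_j)},$$
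where the $n_j$ are positive integers. Hence, for fixed $k$ and $T$, a horizon $O(\Delta^{-E})$ with $E>k$ takes exactly $\sum_{j=1}^k\lceil j/(E-j)\rceil$ states, and no amount of memory gives an exponent below $k$. The "cash-in" translation of Hahn et al., which has $2^k-1$ states, needs exponent at least $2k$. Ours reaches $k+1$ with $k\ln k+O(k)$ states.

**Key Words and Phrases:** Multi-objective reinforcement learning, ω-regular objectives, lexicographic preference, reward machines, discount factor

## 1 INTRODUCTION

A reinforcement learning (RL) agent maximises discounted reward, whereas an ω-regular requirement concerns what happens infinitely often. Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak [8] connect the two for $k$ requirements at once. Their translation adds a *tracker* that records which automata have seen an accepting transition. The agent may *cash in* this record, whereupon the run stops with probability $1-\zeta$ and pays a weighted sum.

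For a lexicographic preference, the parameters of this scheme are chosen in a cascade. First the weights are spread apart, then $\zeta$ is moved close to 1, and then the discount factor is moved closer still; the authors suggest $\gamma=1-(1-\zeta)^2$. Every additional priority level thus lengthens the *horizon* $1/(1-\gamma)$, the quantity that governs the convergence of discounted methods.

> **Horizon of a Reward Translation.** *How long must the horizon be for a reward to express a preference over $k$ ω-regular objectives? How does the answer depend on the number of states that the translation may use?*

### 1.1 Two Sources of Error

A reward can misjudge a Büchi objective in two ways. It can overpay an agent that sees some accepting transitions and then no more. It can also underpay an agent that sees infinitely many, but has to wait for them.

Suppose that an objective must be judged with relative precision $\delta$, and that both waiting times and the number of transient accepting transitions are about $T$. To avoid the first error, the reward must check the objective about $T/\delta$ times within its horizon. To avoid the second, each check must rarely time out on an honest agent. With an $n$-state timer, such a check lasts about $T\delta^{-1/n}$ steps. This suggests a horizon of $T^2\delta^{-(1+1/n)}$. We prove that this estimate is correct, and that different objectives cannot share their timer states.

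*Example 1.1 (Three Priorities).* Take three lexicographically ordered objectives, fix $T\ge24$, and let the gap $\Delta$ tend to 0. The best horizon with $m$ states has order $\Delta^{-E}$, where:

| states $m$ | 3 | 4 | 5 | 6 | 7 | $\to\infty$ |
|---|---|---|---|---|---|---|
| exponent $E$ | 6 | 4.5 | 4 | 4 | 3.75 | $\to 3$ |

The sixth state does not lower the exponent, because at that point the two highest priorities each need one more. The cash-in scheme uses seven states and has exponent at least 6. ◀

### 1.2 Contributions

Our main result, Theorem 3.3, gives the optimal horizon for every number of states and for both preferences, up to a factor $O(k^2m)$. It assumes a small gap and $T\ge 8k$.

The upper bound (Section 4) is a machine that inspects one randomly drawn objective at a time and adds no actions to the environment. The lower bound (Section 5) covers all finite machines that read acceptance signals. They may use randomisation, rewards of any sign and size, transition-dependent discounts, and choices made by the agent, such as cashing in. Both bounds concern exact optimality, the guarantee sought in [8].

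## 2 PRELIMINARIES

Let $K=\{1,\dots,k\}$. Elements of $K$ are *colours*, and subsets of $K$ are *letters*.

### 2.1 Coloured MDPs: The Environment

A *coloured Markov decision process* (MDP) $\mathcal M$ has finitely many states and actions, and an initial state $s_0$. Taking action $a$ in state $s$ produces a random pair $(x,s')$ of a letter and a successor state.

Given an environment and good-for-MDPs Büchi automata $\mathcal A_1,\dots,\mathcal A_k$ [7], form their product and give colour $i$ to the transitions that are accepting for $\mathcal A_i$. Under either preference below, optimal strategies for this coloured MDP yield optimal strategies for the original objectives [8, proofs of Theorems 4.2 and 4.7]. Conversely, a coloured MDP is an environment with the objectives "colour $i$ occurs infinitely often". We therefore work with coloured MDPs throughout.

An *end-component* $C$ is a nonempty set of state–action pairs that is closed under successors and strongly connected. We write $\chi(C)$ for the set of colours that its actions can emit. A pair, or a step that uses it, is *transient* if it lies in no end-component.

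We use two standard facts [3]. Under every strategy, the pairs used infinitely often almost surely form an end-component $C_\infty$, and the colours seen infinitely often are those in $\chi(C_\infty)$. Moreover, the expected number of transient steps is bounded over all strategies.

### 2.2 Preferences and Deficits: The Requirements

A *weighted preference* has weights $w_i>0$, and assigns to $S\subseteq K$ the payoff $\mathrm{pay}(S)=w(S)=\sum_{i\in S}w_i$. Under the *lexicographic preference*, $\mathrm{pay}(S)$ is the indicator vector of $S$, and vectors are compared lexicographically, with colour 1 the most important.

The value $\mathrm{val}(s,\mu)$ of a strategy $\mu$ from $s$ is the expected payoff of the set of colours seen infinitely often. Its maximum $v(s)$ is attained, and some stationary strategy attains it from every state [3, 5]. As the states of an end-component $C$ can reach each other almost surely, they have a common value $v(C)$. The *deficits* of actions and end-components are
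$$d(s,a)=v(s)-\mathbb E[v(s')\mid s,a],\qquad d(C)=v(C)-\mathrm{pay}(\chi(C)).$$
Deficits are nonnegative in the relevant order, and only transient pairs can have a positive one. The *size* of a positive number is the number itself. The size of a lexicographically positive vector is its first nonzero entry.

**Lemma 2.1.** *For every strategy $\mu$ and state $s$, the difference $v(s)-\mathrm{val}(s,\mu)$ is the expected sum of the deficits of all actions taken, plus $\mathbb E[d(C_\infty)]$. In particular, $\mu$ is optimal from $s$ if, and only if, all these deficits are almost surely zero.*

*Proof.* By telescoping, $v(s)-\mathbb E[v(s_t)]$ is the expected sum of the first $t$ deficits. Let $t\to\infty$. The number of transient steps has finite expectation, and $v(s_t)$ is eventually equal to $v(C_\infty)=\mathrm{pay}(\chi(C_\infty))+d(C_\infty)$. The resulting expression is a nonnegative combination of finitely many deficits, which gives the second claim. □

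### 2.3 Reward Machines: The Translation

A *reward machine* $\mathcal R$ has a finite set $Q$ of states, an initial state $q_0$, and a finite nonempty set of *moves*. For each state $q$, move $g$, and letter $x$, it specifies

- a distribution over successor states,
- a reward $r(q,g,x)\in\mathbb R$, and
- a discount $\lambda(q,g,x)\in\,]0,1[$.

In state $(s,q)$ of the product $\mathcal M\times\mathcal R$, the agent selects a pair $(a,g)$. The MDP draws $(x,s')$, and the machine reads $x$ and draws $q'$. A move can be a table of responses to letters, so decisions taken after reading the letter are included. The *return* of a run is $\sum_t\lambda_0\cdots\lambda_{t-1}r_t$.

With $\gamma$ the largest discount, the *horizon* of $\mathcal R$ is $H=1/(1-\gamma)$. A smaller discount $\lambda$ can be realised as in [8], by stopping the training episode with probability $1-\lambda/\gamma$. Stopping is not counted as a state.

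A strategy for the product is a strategy for $\mathcal M$ that uses $\mathcal R$ as memory. We call $\mathcal R$ *faithful on $\mathcal M$* if every strategy that maximises the expected return from $(s_0,q_0)$ is optimal for the preference. We use the standard Bellman theory of discounted MDPs [12] without further comment.

## 3 THE HORIZON OF A REWARD TRANSLATION

### 3.1 Problem Definition

No single discount factor serves all MDPs [1], so we classify MDPs by two parameters.

*Definition 3.1 (Gap and Time Scale).* For a given preference, $\mathcal C(\Delta,T)$ is the class of coloured MDPs with the following properties.

1. Every positive deficit has size at least $\Delta$.
2. From every state and under every strategy, the expected number of transient steps is at most $T$.
3. There is a stationary strategy $\mu_*$, optimal from every state, that reaches a bottom strongly connected component (BSCC) in expected time at most $T$ from every state. From every state of a BSCC, the expected time until each colour of that BSCC occurs is also at most $T$.

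Every coloured MDP belongs to such a class. The gap $\Delta$ is a local counterpart of the quantity $p_{\min}$ in [8]. We define the *precision* of colour $i$ by
$$\delta_i=\Delta/w_i\quad\text{(weighted)},\qquad \delta_i=\Delta^{k+1-i}\quad\text{(lexicographic)}.$$
Let $H^*(m)$ be the infimum of the horizons of machines that have at most $m$ states and are faithful on all of $\mathcal C(\Delta,T)$. Our problem is to determine $H^*(m)$.

### 3.2 The Cash-in Scheme

The translation of [8] is a reward machine whose state is the set of colours seen since the last cash-in. Cashing in a nonempty set $S$ empties the state, and has reward $(1-\zeta)\sum_{i\in S}f_i$ and discount $\gamma\zeta$. All other steps have reward 0 and discount $\gamma$.

**Proposition 3.2.** *Let $\Delta\le1/2$ and $T\ge2$. If the cash-in scheme is faithful on $\mathcal C(\Delta,T)$ for the lexicographic preference, then $H>\Delta^{-2k}/4$, whatever the positive weights $f_i$ and the parameter $\zeta$ are.*

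*Proof.* On a word with a single colour, the $n$th cash-in cannot precede the $n$th occurrence of that colour, so it is optimal to cash in at once. The words $\{i\}^\omega$, $(\emptyset\{1\})^\omega$, and $\{1\}\emptyset^\omega$ thus have optimal returns $cf_i$, $c'f_1$, and $(1-\zeta)f_1$, where
$$c=\frac{1-\zeta}{1-\gamma\zeta},\qquad c'=\frac{\gamma(1-\zeta)}{1-\gamma^2\zeta}.$$
Consider MDPs whose first step emits $\emptyset$ and chooses between two lotteries over such words. Any unassigned probability goes to $\emptyset^\omega$. In each pair below, the first lottery is better by a vector of size $\Delta$, so it must have the larger return.

- Compare $\{i\}^\omega$ with probability $\Delta$ against $\{i+1\}^\omega$. This gives $f_{i+1}<\Delta f_i$, and hence $f_k\le\Delta^{k-1}f_1$.
- Compare $\{k\}^\omega$ with probability $\Delta$ against $\{1\}\emptyset^\omega$. This gives $1-\gamma\zeta<\Delta^k$.
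- Compare $(\emptyset\{1\})^\omega$ with probability $1/2$ and $\{k\}^\omega$ with probability $\Delta$ against $\{1\}^\omega$ with probability $1/2$. This gives $1-c'/c<2\Delta^k$.

As $1-c'/c=(1-\gamma)/(1-\gamma^2\zeta)$ and $1-\gamma^2\zeta\le2(1-\gamma\zeta)$, we obtain $1-\gamma<4\Delta^{2k}$. □

### 3.3 The Optimal Trade-off

For $m\ge k$, let
$$B(m)=\min\Big\{\max_{i\in K}\delta_i^{-(1+1/n_i)}\ :\ n_1,\dots,n_k\text{ positive integers},\ \sum_i n_i\le m\Big\}.$$

**Theorem 3.3 (Memory–Horizon Trade-off).** *Consider a weighted or lexicographic preference. Let $T\ge8k$, and let $\delta_i\le1/(8k)$ for all $i$. For every $m\ge k$,*
$$\frac{T^2B(m)}{256\,k}\ \le\ H^*(m)\ \le\ 1024\,k\,m\,T^2B(m).$$
*Every machine that is faithful on $\mathcal C(\Delta,T)$ has at least $k$ states and a horizon greater than $T^2/(64\min_i\delta_i)$.*

The theorem combines Theorems 4.4 and 5.3.

**Corollary 3.4 (Lexicographic Preference).** *Fix $k$ and $T\ge 8k$, and let $\Delta\to0$.*

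1. *For $E>k$, the least $m$ with $H^*(m)=O(\Delta^{-E})$ is $\sum_{j=1}^k\lceil j/(E-j)\rceil$. For $E\le k$, there is no such $m$.*
2. *For $E=k+1$, this number is $\sum_{l=1}^k\lfloor k/l\rfloor=k\ln k+O(k)$.*
3. *Every faithful machine has horizon greater than $T^2\Delta^{-k}/64$. There is one with $O(k^2\log(1/\Delta))$ states and horizon $O(k^3T^2\Delta^{-k}\log(1/\Delta))$.*

*Proof.* Put $j=k+1-i$, so that $\delta_i=\Delta^j$. For $E>j$, we have $j(1+1/n)\le E$ if, and only if, $n\ge j/(E-j)$; for $E\le j$, this never holds. This proves (1). For (2), put $l=k+1-j$ and use $\lceil(k+1-l)/l\rceil=\lfloor k/l\rfloor$. For (3), take $n_i=\lceil\ln(1/\delta_i)\rceil$. □

For $k$ objectives of weight 1, the theorem gives $B(m)=\Delta^{-(1+1/\lfloor m/k\rfloor)}$. In particular, a quadratic dependence on $1/\Delta$, as produced by the rule $\gamma=1-(1-\zeta)^2$, is unavoidable until there are two states per objective.

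## 4 FROM PREFERENCES TO INSPECTIONS

We first treat weighted preferences with $T\ge1$ and all $\delta_i\le1$. Scaling $w$ and $\Delta$ by the same factor does not change the $\delta_i$, so we assume $w(K)=1$.

### 4.1 The Inspection Machine

Fix positive integers $n_1,\dots,n_k$, and set
$$\rho_i=\frac1T\Big(\frac{\delta_i}{8k}\Big)^{1/n_i},\qquad H=64\,T\sum_i\frac{n_i}{\delta_i\rho_i},\qquad \gamma=1-\frac1H,$$
$$\alpha_i=\frac{\gamma\rho_i}{1-\gamma+\gamma\rho_i},\qquad \kappa(i,h)=\alpha_i^{\,n_i+1-h},\qquad z=1-\sum_i w_i\,\kappa(i,1).$$
We have $\alpha_i\le\gamma$ and $1-\alpha_i\le1/(H\rho_i)$. Hence $1-\kappa(i,1)\le n_i/(H\rho_i)$, and so
$$\tfrac12\le\kappa(i,h)\le\gamma\quad(1\le h\le n_i),\qquad 0<z\le\frac{\Delta}{64T}.\tag{1}$$

*Definition 4.1 (Inspection Machine).* The machine has a single move. Its states are the pairs $(i,h)$ with $i\in K$ and $1\le h\le n_i$, and its initial state is $(1,1)$. To *start a new inspection* is to go to $(l,1)$ with probability $w_l$. In state $(i,h)$, the machine treats a letter $x$ as follows.

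- If $i\in x$, then the inspection ends and a new one starts. The reward is 0, and the discount is $\kappa(i,h)$.
- If $i\notin x$, then the discount is $\gamma$. With probability $1-\rho_i$, the state does not change. With probability $\rho_i$, the timer *ticks*. If $h<n_i$, a tick leads to $(i,h+1)$. If $h=n_i$, the inspection ends with a *timeout*, a penalty $\gamma z/\kappa(i,1)$ is charged, and a new inspection starts.

Formally, the reward of a step is minus its expected penalty. All penalties lie between $z$ and $2z$: the weights determine how often a colour is inspected, and hardly affect the fine.

The number $\kappa(i,h)$ is the expected discount until the timeout if colour $i$ never occurs. When the colour does occur, the machine applies this discount at once. Passing an inspection early therefore does not increase the discounted number of later inspections.

To make this precise, let $e(q,x)\in[0,1]$ be the discount of a step from $q$ on $x$, multiplied by the probability that this step ends the inspection. Then, for all $q$ and $x$,
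$$\mathbb E[\lambda\,\kappa(q')\mid q,x]=\kappa(q)-z\,e(q,x).\tag{2}$$
Indeed, the mean of $\kappa$ at the start of an inspection is $1-z$, which settles the case $i\in x$. For $i\notin x$, use also
$$\kappa(i,h)=\gamma\big((1-\rho_i)\kappa(i,h)+\rho_i\kappa(i,h+1)\big),\qquad\kappa(i,n_i+1)=1.$$
By the same recurrence, $b(i,h)=z\,\kappa(i,h)/\kappa(i,1)$ is the expected discounted penalty of the current inspection if colour $i$ never occurs. Note that $b(i,1)=z$ and $b\le2z$.

### 4.2 Correctness

Let $\ell(s)=1-v(s)\in[0,1]$, and let $V(s,q)$ be the least expected discounted penalty from $(s,q)$. We show that $V(s,q)$ is close to $\kappa(q)\ell(s)$ in *every* state of the product.

**Lemma 4.2.** *If the expected number of transient steps is at most $T_0$ from every state and under every strategy, then $V(s,q)\ge\kappa(q)\ell(s)-3zT_0$.*

*Proof.* Let $t(s)\le T_0$ be the maximal expected number of transient steps from $s$. Let $\chi(s)$ be the colour set of the maximal end-component that contains $s$, or $\emptyset$ if there is none. For $q=(i,h)$, put
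$$L(s,q)=\kappa(q)\ell(s)+b(q)\,[i\notin\chi(s)]-3z\,t(s).$$
It suffices to show that $\mathbb E[\text{penalty}+\lambda L(s',q')]\ge L(s,q)$ for every action, as this implies $V\ge L$.

Suppose that the action is not transient. Then $\ell(s')=\ell(s)$, $\chi(s')=\chi(s)$, and $x\subseteq\chi(s)$. Given $x$, the first term of $L$ contributes $(\kappa(q)-z\,e(q,x))\ell(s)$ by (2). The penalty and the second term together contribute at least
$$b(q)\,[i\notin\chi(s)]+e(q,x)\,z\,\big(1-w(\chi(s))\big).$$
Here, the two summands account for the current inspection and for a new one. Since $1-w(\chi(s))\ge\ell(s)$ and $\mathbb E[t(s')]\le t(s)$, the inequality follows.

Suppose that the action is transient. As $\mathbb E[\ell(s')]\ge\ell(s)$, the first term contributes at least $\kappa(q)\ell(s)-z$. The penalty and the second term are nonnegative, and thus fall short of $b(q)$ by at most $2z$. The third term makes up for these $3z$, because $\mathbb E[t(s')]\le t(s)-1$. □

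**Lemma 4.3.** *If $\mathcal M\in\mathcal C(\Delta,T)$, then $V(s,q)\le\kappa(q)\ell(s)+\Delta/4+2z(T+1)$.*

*Proof.* The agent follows $\mu_*$. Let $t_*(s)\le T$ be the expected time to reach a BSCC. Let $y(s,q)\le2z$ be the expected discounted penalty of the current inspection, and put $\bar y(s)=\sum_iw_i\,y(s,(i,1))$.

Let $s$ lie in a BSCC with colour set $S$, so that $\ell(s)=1-w(S)$. For $i\notin S$, we have $y(s,(i,1))=z$. For $i\in S$, the probability of a tick before the next occurrence of $i$ is at most $\rho_iT$, from any state of the BSCC. By the strong Markov property, a timeout has probability at most $(\rho_iT)^{n_i}=\delta_i/(8k)$. Thus
$$\bar y(s)\le z\,\ell(s)+2z\sum_i\frac{w_i\delta_i}{8k}=z\big(\ell(s)+\Delta/4\big).\tag{3}$$

Put $W(s,q)=\kappa(q)(\ell(s)+\Delta/4)+y(s,q)+2z\,t_*(s)$. Under $\mu_*$, we have $\mathbb E[\ell(s')]=\ell(s)$. Using (2), we find that $\mathbb E[\text{penalty}+\lambda W(s',q')]-W(s,q)$ is at most
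$$\mathbb E\Big[e(q,x)\big(\bar y(s')-z(\ell(s')+\Delta/4)\big)\Big]+2z\big(\mathbb E[t_*(s')]-t_*(s)\big).$$
Inside a BSCC, the first term is nonpositive by (3), and the second is 0. Outside, the first is at most $2z$, and the second is $-2z$. Hence $V\le W$, which gives the claim. □

**Theorem 4.4.** *Under the assumptions of Theorem 3.3, for all positive integers $n_1,\dots,n_k$, there is a machine with $m=\sum_in_i$ states and a single move that is faithful on $\mathcal C(\Delta,T)$ and has horizon at most $1024\,k\,m\,T^2\max_i\delta_i^{-(1+1/n_i)}$.*

*Proof.* We start with a weighted preference. The horizon of the inspection machine is at most $512\,k\,m\,T^2\max_i\delta_i^{-(1+1/n_i)}$. Call an action of the product *greedy* if it attains $V$ in the Bellman equation.

Let $a$ be greedy in $(s,q)$. By Lemma 4.2 and (2),
$$V(s,q)\ge\kappa(q)\big(\ell(s)+d(s,a)\big)-z-3zT.$$
With Lemma 4.3 and (1), this gives $\kappa(q)\,d(s,a)\le\Delta/4+8zT\le3\Delta/8$. As $\kappa(q)\ge1/2$, we get $d(s,a)<\Delta$, and hence $d(s,a)=0$.

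Now take an end-component of the product that consists of greedy actions. Let $(s,q)$ be one of its states, and let $C$ be its projection to $\mathcal M$. A strategy that stays in this end-component attains $V(s,q)$. Viewed as an MDP, $C$ has no transient steps and has value $w(\chi(C))$. Applying Lemma 4.2 to $C$ gives
$$V(s,q)\ge\kappa(q)\big(1-w(\chi(C))\big)=\kappa(q)\big(\ell(s)+d(C)\big).$$
Lemma 4.3 then forces $d(C)=0$, as before. A strategy that maximises the return almost surely uses only greedy actions, so it is optimal by Lemma 2.1.

For the lexicographic preference, we use the weights of [8, Theorem 4.6], namely $w_i=f^{k-i}$ with $f=1+1/\Delta$. The entries of a deficit $d$ lie in $[-1,1]$. If its first nonzero entry is the $i$th, then
$$w\cdot d\ \ge\ \Delta f^{k-i}-\frac{f^{k-i}-1}{f-1}\ =\ \Delta.$$
Multiply the identity of Lemma 2.1 by $w$. It shows that $w\cdot v$ is the weighted value, and that both preferences have the same optimal strategies. The MDP therefore lies in the weighted class $\mathcal C(\Delta,T)$. Its weighted precisions are $\Delta/f^{k-i}\ge e^{-1/8}\Delta^{k+1-i}$, because $\Delta\le1/(8k)$. This increases the bound on the horizon by a factor of at most $e^{1/4}<2$. □

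## 5 FROM FAITHFULNESS TO A LONG HORIZON

Throughout this section, the assumptions of Theorem 3.3 hold, and $\mathcal R$ is a machine with horizon $H$ that is faithful on $\mathcal C(\Delta,T)$. We put $\tau=T/2$ and $\mathcal X=\{\emptyset,\{1\},\dots,\{k\}\}$.

### 5.1 A Testing Environment

The machine states that an agent visits depend on its moves, and thus on what it expects to happen. We build an MDP in which the agent can be surprised by a decision in all machine states that matter to us. It has four kinds of states.

**Sources.**

- For $S\subseteq K$, the state $F_S$ has, for each $x\in\mathcal X$ with $x\subseteq S$, a self-loop action that emits $x$. We write $F=F_K$ and $F_{-i}=F_{K\setminus\{i\}}$.
- For $i\in K$, the state $G_i$ has, for each $x\in\mathcal X$, an action that emits $x$. These are self-loops, except that emitting $\{i\}$ leads to $F_{-i}$ with probability $1/\tau$.
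- The state $J$ has a single self-loop action. It emits each $\{i\}$ with probability $1/\tau$, and $\emptyset$ otherwise.

Their values are $\mathrm{pay}(S)$, $\mathrm{pay}(K\setminus\{i\})$, and $\mathrm{pay}(K)$, respectively. Every successor of a source is a source of the same value.

**Blends.** For sources $X,Z$ and $p\in\{\Delta\}$ (lexicographic) or $p\in\{\delta_1,\dots,\delta_k\}$ (weighted), the state $X[p,Z]$ acts like $X$ for one step. With an independent probability $p$, the successor is replaced by $Z$. Its value is $(1-p)v(X)+p\,v(Z)$. Sources and blends are called *nodes*.

**Tests.** For each pair of nodes $N,N'$ such that $v(N)-v(N')$ is positive and has size at least $\Delta$, a test state offers the actions of both nodes.

**Shadows.** For each node $N$, the state $\hat N$ acts like $N$ for one step. With an independent probability $\varepsilon\le1/2$, the run *jumps*: the successor is replaced by a uniformly chosen shadow or test. The initial state is $\hat J$.

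This MDP, $\mathcal M_\varepsilon$, belongs to $\mathcal C(\Delta,T)$.

1. The only actions with a positive deficit are those of the worse node in a test, and their deficit has size at least $\Delta$. Every end-component lies within one source, and its deficit is the payoff of the colours that it omits.
2. A source is reached after at most 3 steps in expectation. At most $\tau$ transient steps follow in expectation.
3. For $\mu_*$, choose the better node in every test, and choose uniformly among the self-loops in every source. Its expected waiting times are at most $\max(k+1,\tau)$.

Let $U_N(q)$ be the optimal return from $(N,q)$, for a node $N$. It does not depend on $\varepsilon$. The product has finitely many positional strategies, so one of them, $\sigma$, is optimal from all states for a sequence of positive $\varepsilon$ tending to 0. By continuity, $\sigma$ is also optimal for $\varepsilon=0$, where $\hat N$ is a copy of $N$. Thus, *the action $\sigma(\hat N,q)$ attains $U_N(q)$ in the Bellman equation for $(N,q)$.*

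Fix an $\varepsilon$ from this sequence. Let $Q_*\neq\emptyset$ be the set of machine states that occur with positive probability directly after a jump, under $\sigma$. Jumps are independent of the letter and of the machine's transition, which has two consequences. First, for $q\in Q_*$, every shadow and every test is reached together with $q$, along a path through shadows only. Second, $Q_*$ is closed under the transitions that the actions $\sigma(\hat N,q)$ can cause.

From now on, all vectors are restricted to $Q_*$, and $\|\cdot\|$ is the maximum norm.

**Lemma 5.1.**

1. *If there is a test for $(N,N')$, then $U_N>U_{N'}$ in every component.*
2. *We have $\|U_{X[p,Z]}-U_X\|\le p\max_{X'}\|U_{X'}-U_Z\|$, where $X'$ ranges over the successors of $X$.*

*Proof.* (1) Suppose that $U_N(q)\le U_{N'}(q)$. Change $\sigma$ so that it takes a best action of $N'$ when it meets this test in machine state $q$. The new strategy still maximises the return, and it incurs a positive deficit with positive probability. By Lemma 2.1, this contradicts faithfulness.

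(2) For any fixed action, the right-hand sides of the Bellman equations for $(X[p,Z],q)$ and $(X,q)$ differ by $p\,\mathbb E[\lambda(U_Z(q')-U_{X'}(q'))]$. Use the action that $\sigma$ takes in the shadow of $X$ for the lower estimate, and the one it takes in the shadow of $X[p,Z]$ for the upper estimate. In both cases, $q'\in Q_*$. □

Let $D_i=\|U_F-U_{F_{-i}}\|$. By Lemma 5.1(1), $U_F>U_{F_{-i}}$, so $D_i>0$. The next lemma bounds the two errors of Section 1.1.

**Lemma 5.2.** *For each $i$, we have $U_F-U_J\le2\delta_iD_i$ and $U_{G_i}-U_{F_{-i}}\le2\delta_iD_i$.*

*Proof.* For a weighted preference, apply Lemma 5.1 to the tests $(J,\,F[\delta_i,F_{-i}])$ and $(F_{-i}[\delta_i,F],\,G_i)$. In both, the values differ by $\delta_iw_i=\Delta$.

Now consider the lexicographic preference. For a binary word $o$ of length at most $k$, let $\mathcal S_o$ be the set of sources whose value begins with $o$. Let $\mathrm{diam}(o)$ be the largest $\|U_X-U_Y\|$ with $X,Y\in\mathcal S_o$. Suppose that $|o|<k$.

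- If $X,Y\in\mathcal S_{o0}$, pick $Z\in\mathcal S_{o1}$. The test $(X[\Delta,Z],Y)$ gives $U_Y-U_X\le\Delta\,\mathrm{diam}(o)$.
- If $X,Y\in\mathcal S_{o1}$, pick $Z\in\mathcal S_{o0}$. The test $(X,Y[\Delta,Z])$ gives the same inequality.

As $X$ and $Y$ can be exchanged, appending a bit multiplies the diameter by at most $\Delta$.

Take $o=1^{i-1}$. The values of $F$ and $J$ are the same extension of $o$ by $k+1-i$ bits, and the same holds for $G_i$ and $F_{-i}$. Both differences in the lemma are thus at most $\delta_i\,\mathrm{diam}(o)$. Finally, for every $X\in\mathcal S_o$, the vector $U_X$ is within $\Delta\,\mathrm{diam}(o)$ of $U_F$ or of $U_{F_{-i}}$. Hence $\mathrm{diam}(o)\le D_i+2\Delta\,\mathrm{diam}(o)$, and so $\mathrm{diam}(o)\le2D_i$. □

### 5.2 Dividing the States among the Objectives

We now keep the moves that are optimal in $J$, and make one colour rare. The return has to drop substantially. How quickly it can drop is limited by the number of states that wait for this colour.

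**Theorem 5.3.** *We have $H>T^2/(64\delta_i)$ for all $i$. Moreover, there are positive integers $n_1,\dots,n_k$ with $\sum_in_i\le|Q|$ such that, for all $i$,*
$$H\ge\frac{T^2}{256k}\,\delta_i^{-(1+1/n_i)}.$$

*Proof.* In each state $q\in Q_*$, fix the move of $\sigma(\hat J,q)$. For $x\in\mathcal X$, let $r_x$ be the resulting reward vector, and let $A_x$ be the matrix of transition probabilities multiplied by discounts. Since $Q_*$ is closed, $A_x$ is a nonnegative $Q_*\times Q_*$ matrix. Its row sums are at most $1-1/H$.

For a distribution $\theta$ on $\mathcal X$, a subscript $\theta$ denotes the average over $x$. The return on independent letters with law $\theta$ is $V_\theta=(I-A_\theta)^{-1}r_\theta$. For the law $\theta^*$ of $J$, we have $V_{\theta^*}=U_J$. The Bellman equation for $F$ shows that $c_x=U_F-r_x-A_xU_F\ge0$. Define the loss
$$R_\theta=U_F-V_\theta=(I-A_\theta)^{-1}c_\theta.$$
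By Lemma 5.2,
$$R_{\theta^*}\le2\delta_iD_i\quad\text{for all }i.\tag{4}$$

*Step 1: a rare colour causes a large loss.* Fix $i$ and $\beta\in\,]0,1]$. Obtain $\theta$ from $\theta^*$ by multiplying the probability of $\{i\}$ by $\beta$ and normalising. Then $\theta(\{i\})\le2\beta/\tau$.

The Bellman equation for $G_i$ gives $r_x+A_xU_{G_i}\le U_{G_i}$ for $x\ne\{i\}$. For $x=\{i\}$, it gives
$$r_x+A_xU_{G_i}\le U_{G_i}+\tfrac1\tau A_x(U_{G_i}-U_{F_{-i}})\le U_{G_i}+2\delta_iD_i/\tau.$$
The row sums of $(I-A_\theta)^{-1}$ are at most $H$. Therefore $V_\theta\le U_{G_i}+4H\beta\delta_iD_i/\tau^2$.

Let $q_i$ be a state at which $U_F-U_{F_{-i}}$ equals $D_i$, and put $\beta_i=\tau^2/(16H\delta_i)$. If $\beta\le\beta_i$, then Lemma 5.2 and $\delta_i\le1/8$ yield
$$R_\theta(q_i)\ge D_i\big(1-2\delta_i-\tfrac14\big)\ge D_i/2.\tag{5}$$
For $\beta=1$, this would contradict (4). Hence $\beta_i<1$, which is the first claim.

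*Step 2: the loss is a mixture.* For a map $\phi\colon Q_*\to\mathcal X$, let $A_\phi$ and $c_\phi$ take their $q$th rows from $A_{\phi(q)}$ and $c_{\phi(q)}$. Put $R_\phi=(I-A_\phi)^{-1}c_\phi\ge0$. The determinant of $I-A_\phi$ is positive, because $I-tA_\phi$ is invertible for all $t\in[0,1]$.

Both determinants in Cramer's rule for $R_\theta$ are multilinear in the rows of the system $[\,I-A_\theta\mid c_\theta\,]$. Expanding them row by row gives
$$R_\theta=\sum_\phi\pi_\theta(\phi)R_\phi,\qquad\pi_\theta(\phi)\ \propto\ \det(I-A_\phi)\prod_{q\in Q_*}\theta(\phi(q)),$$
where $\pi_\theta$ is a probability distribution.

Write $\pi=\pi_{\theta^*}$, and let $N_i(\phi)$ be the number of states that $\phi$ maps to $\{i\}$. For the distribution $\theta$ of Step 1 with $\beta=\beta_i$, the probability $\pi_\theta(\phi)$ is proportional to $\beta_i^{N_i(\phi)}\pi(\phi)$. Consequently,
$$R_\theta=\frac{\mathbb E_\pi[\beta_i^{N_i}R_\phi]}{\mathbb E_\pi[\beta_i^{N_i}]}\le\frac{R_{\theta^*}}{\mathbb E_\pi[\beta_i^{N_i}]}.$$
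Evaluating at $q_i$ and using (4) and (5), we obtain
$$\mathbb E_\pi[\beta_i^{N_i}]\le4\delta_i.\tag{6}$$

*Step 3: states are not shared.* The distribution $\pi$ is the same for all colours, and $\sum_iN_i(\phi)\le|Q|$ for every $\phi$. Let $n_i$ be the least integer with $\pi(N_i\le n_i)\ge1/k$. Then $\pi(N_i<n_i)<1/k$ for all $i$. By the union bound, some $\phi$ has $N_i(\phi)\ge n_i$ for all $i$. Hence $\sum_in_i\le|Q|$.

By (6), $\beta_i^{n_i}\le4k\delta_i\le1/2$. Thus $n_i\ge1$ and $\beta_i\le4k\,\delta_i^{1/n_i}$. Substituting this into $H=T^2/(64\delta_i\beta_i)$ completes the proof. □

## 6 RELATED WORK

**Reward Translation.** The closest work is [8], from which we take the problem, the product of the automata, and the lexicographic weights. It proves that suitable weights and a suitable $\zeta$ exist, but does not study the least horizon. Giving accepting transitions their own stopping probability or discount goes back to Hahn et al. [6] and Bozkurt et al. [2]. Reward machines are due to Toro Icarte et al. [14]; for probabilistic ones, see [4].

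**Choice of Discount Factors.** Alur et al. [1] and Yang et al. [16] show that guarantees for discounted translations, and for learning temporal objectives with bounded samples, require information about the MDP. Le et al. [10] obtain a translation to average reward instead. For one objective, Shao and Kwiatkowska [13] choose their parameters from the expected number of transient accepting visits and the expected time between accepting visits. Their discount factor involves the product of these two quantities, which corresponds to our factor $T^2$. Theorem 5.3 shows that this factor is necessary for all machines in our model. We know of no earlier result that determines how the horizon of a multi-objective translation depends on its memory.

**Small Memories.** Tůmová et al. [15] handle weighted temporal objectives in deterministic systems with linearly many automaton layers, visiting one objective after another. Our inspections also attend to one objective at a time, and their timers follow Erlang's classical method of stages. That a randomised automaton can make an error probability exponentially small in its number of states is familiar from Hellman and Cover [9]. Step 2 of Theorem 5.3 is related to the use of the Markov chain tree theorem in the finite-memory lower bounds of Leighton and Rivest [11].

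## 7 CONCLUSION

For exact optimality on MDPs with a small gap $\Delta$ and time scale $T\ge8k$, every lexicographic priority level costs a factor $1/\Delta$ in the horizon, whichever finite reward machine is used. The cash-in scheme pays this factor twice. The second payment can be made as small as desired in the exponent, and Corollary 3.4 gives the exact number of states that this takes.

The bounds differ by a factor $O(k^2m)$, which we have not removed. The lower bound uses decisions that arise with very small probability, so it does not apply to translations that aim only at approximately optimal strategies. Finally, our results concern the horizon, and we make no claim about the number of samples that a particular learning algorithm needs.
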